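# Lifts of Complete Graphs and Reversible Codes for Memory Devices with Bidirectional State Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code for a memory device with restricted state transitions corresponds to a domatic partition of a subgraph of the state transition graph. We ask when the code can be made *reversible*, so that writing the previous message restores the previous state. For $M$ messages, this requires a subgraph that is a lift (covering graph) of the complete graph $K_M$. We prove that every $d$-regular bidirectional graph with $d\ge C_\varepsilon M^{21}$ contains such a subgraph on all but an $\varepsilon$-fraction of its nodes. Consequently, for every fixed $M\ge4$, the number of edges that forces a reversible code in a bidirectional graph with $n$ nodes is $\Theta(n\ln\ln n)$. This extends the solution of the Erdős–Sauer problem from regular subgraphs to lifts of complete graphs. The proof applies the Lovász local lemma to a multiscale description of the obstructions in Hall's theorem.

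## I. Introduction

In many storage media, one write operation can reach only a few states from the current state. A rewriting code must therefore place a representative of every message next to every state that it uses. En Gad et al. [2] met this problem in rank modulation. Wadayama, Izumi and Ono [1] formulated it for arbitrary state transition graphs as the *subgraph domatic partition* problem: color a subgraph so that every closed neighborhood contains every color. Following Feige et al. [3], they obtained such colorings from the Lovász local lemma (LLL).

The most economical colorings are those in which every color occurs *exactly once* in each closed neighborhood. They attain the degree bound of [1] with equality on the chosen subgraph. They also appear in the hypercube example and the NP-completeness proof of [1], the latter based on [4]. We will see that they correspond to the codes in which every write can be undone. This paper asks how many transitions guarantee such a code, and how many states the code can use. We have found no earlier treatment of these questions.

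A subgraph colored in this way with $M$ colors is $(M-1)$-regular. The closest earlier work therefore concerns the Erdős–Sauer problem on regular subgraphs. Pyber, Rödl and Szemerédi [5] constructed graphs with $\Omega(n\ln\ln n)$ edges and no 3-regular subgraph. Janzer and Sudakov [6] proved a matching upper bound for every fixed degree, and Chakraborti et al. [7] determined the dependence on the degree. Sivashankar [8] recently showed that a $d$-regular graph has a $k$-regular subgraph missing only $O(kn/\sqrt d)$ nodes. These results control degrees but supply no coloring. The bounds of [6], [7] rest on the algebraic method of Alon, Friedland and Kalai [9].

Regular graphs of large degree are also known to have almost spanning packings by a fixed tree [10] and by subdivisions of a fixed graph [11]. In dense regular graphs, any fixed bipartite graph can be packed in this way [12], which answers our questions for those graphs. We show that a large constant degree already suffices.

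Our approach is to choose random color classes of exactly equal size inside a weak expander, in the spirit of [13], and to verify Hall's condition between them. Such a verification is also made, for example, in [14]. Here the degree is independent of $n$, and the expansion may tend to zero. We therefore describe every possible obstruction by a short list of local instructions and apply LLL to these lists.

Three ideas in this description are borrowed. Approximating a boundary at successive scales goes back to Fisher, Fröhlich and Spencer [15]. The finest scale uses the container argument of Kleitman and Winston [16] and Sapozhenko [17]. The lists are counted through disjoint random events, as Easo, Severo and Tassion [18] counted cutsets.

## II. Preliminaries

### A. Notation

A bidirectional graph $G=(V,E)$ is identified with a finite simple undirected graph, so a pair of opposite transitions counts as one edge. All graphs and subgraphs below are bidirectional. Subgraphs need not be induced or connected.

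We write $[a,b]$ for a range of integers when it is used as an index set, and $e(U,U')$ for the number of edges between $U$ and $U'$. The norms $\|\cdot\|_q$ on functions on $V$ are unweighted, and $\mathrm{round}(x)=\lfloor x+1/2\rfloor$.

### B. Reversible codes and perfect colorings

As in [1], a code for $M$ messages consists of a non-empty state set $\tilde V\subseteq V$, an encoder $\phi:\tilde V\times[1,M]\to\tilde V$ and a decoder $\psi:\tilde V\to[1,M]$. The state $\phi(s,i)$ must be equal or adjacent to $s$, and must satisfy $\psi(\phi(s,i))=i$.

**Definition 1 (Reversible code).** A code is *reversible* if, for all $s$ and $i$,
$$\phi(s,\psi(s))=s,\qquad \phi(\phi(s,i),\psi(s))=s .$$

**Definition 2 (Perfect coloring).** An $M$-coloring of a non-empty graph is *perfect* if every closed neighborhood contains every color exactly once. Equivalently, the color classes are independent sets, and the edges between any two classes form a perfect matching. A graph with such a coloring is a *lift* of $K_M$.

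In a reversible code, $\phi(\cdot,j)$ maps $\psi^{-1}(i)$ bijectively onto $\psi^{-1}(j)$, with inverse $\phi(\cdot,i)$. The transitions used by the code thus form a lift of $K_M$. Conversely, a perfect coloring gives a reversible code whose encoder moves to the unique node of the requested color in the closed neighborhood.

**Example 1.** Giving the same color to antipodal nodes of the 3-dimensional hypercube yields a perfect 4-coloring.

**Example 2.** The Petersen graph is 3-regular but contains no lift of $K_4$. Its only 3-regular subgraph is the whole graph, and 10 is not divisible by 4.

### C. Known results

Besides Hall's theorem, we use the following results.

- **(R1)** [7, Theorem 1.4] There is an absolute constant $C$ such that, for $r,n\ge3$, every $n$-node graph of average degree at least $Cr^2\ln\ln n$ has an $r$-regular subgraph.
- **(R2)** [5] There are $n$-node graphs with $\Omega(n\ln\ln n)$ edges and no 3-regular subgraph.
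- **(R3)** [19] Let $k\ge3$ and let $G$ be connected. If $G-U$ has at most $(k-2)|U|+2$ components for every $U\subseteq V$, then $G$ has a spanning tree of maximum degree at most $k$.
- **(R4)** [20] The nodes of a connected graph with at least three nodes have a cyclic order in which consecutive nodes are at distance at most 3.
- **(R5)** (LLL [21]) Consider finitely many events $\mathcal B_S$, each determined by some of a family of independent variables. Suppose that numbers $0<z_S<1$ satisfy $\Pr[\mathcal B_S]\le z_S\prod(1-z_{S'})$, where the product is over the other events sharing a variable with $\mathcal B_S$. Then, with positive probability, none of the events occurs.
- **(R6)** [22] Let $Z$ be a function of independent variables that changes by at most $c_J$ when variable $J$ is changed. Then $\Pr[Z>\mathbb EZ+a]\le\exp(-2a^2/\sum_J c_J^2)$ for $a>0$.

## III. Main contributions

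The first theorem shows that reversibility costs few states when the degrees are large and nearly equal.

**Theorem 1 (Almost spanning lifts).** For every $0<\varepsilon<1$, there is a constant $C_\varepsilon$ with the following property. Let $M\ge2$ and $d\ge C_\varepsilon M^{21}$. Let $G=(V,E)$ be a bidirectional graph with $n$ nodes, maximum degree at most $d$, and $2|E|/d>\varepsilon n$. Then $G$ contains a lift of $K_M$ with at least
$$\frac{2|E|}{d}-\varepsilon n$$
nodes. In particular, if $G$ is $d$-regular, it has a reversible code for $M$ messages that uses at least $(1-\varepsilon)n$ states.

**Theorem 2 (Edge threshold).** There is an absolute constant $C$ such that, for $M\ge2$ and $n\ge3$, every bidirectional graph with $n$ nodes and at least $CM^{42}n\ln\ln n$ edges contains a lift of $K_M$. For each fixed $M\ge4$, the least number of edges that forces such a lift is $\Theta(n\ln\ln n)$ as $n\to\infty$.

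Deleting some of the matchings from a lift of $K_M$ gives a lift of any prescribed graph on $M$ nodes. Both existence statements therefore hold for lifts of arbitrary graphs.

The loss $\varepsilon n$ cannot be removed entirely, since the order of a lift is divisible by $M$. The condition $M\ge4$ is also needed: a cycle of length divisible by three is a lift of $K_3$, and minimum degree three forces such a cycle [23]. We have not optimized the exponents of $M$, and we do not claim an efficient algorithm.

The next two sections develop the lemmas needed for these theorems.

## IV. Short descriptions of cuts in expanders

### A. Expanders and edge weights

Fix $0<c\le1/10$ and put $\alpha=23/24$.

**Definition 3 (Expander).** A bipartite graph with $n\ge2$ nodes and maximum degree at most $d$ is an *expander* if
$$e(U,V\setminus U)\ge cd\,|U|^{\alpha}\quad\text{whenever }|U|\le n/2. \tag{1}$$

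Until the end of Section V-C, $G$ is an expander with sides $A$ and $B$, and $d\ge C_0M^{21}$, where $C_0$ is sufficiently large in terms of $c$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$, and not on $C_0$.

By (1), every non-trivial cut has at least $cd$ edges. In particular, all degrees are at least $cd$, so $|A|,|B|\ge cd$ and $|E|\ge c^2d^2$. For non-empty $U$, each component of $G-U$ sends at least $cd$ edges to $U$, so there are at most $|U|/c$ components. By (R3), $G$ has a spanning tree $T$ of maximum degree at most $\Delta_0=\lceil1/c\rceil+2$.

Put $\lambda=c^2/(8M\Delta_0)$ and define
$$w(e)=\frac1d+\lambda\,\mathbf 1[e\in T],\qquad w(v)=\sum_{e\ni v}w(e).$$
Then $c\le w(v)\le1+c$. For $F:V\to\mathbb R$ and an edge $ab$ with $a\in A$ and $b\in B$, let $\nabla F(ab)=F(a)-F(b)$. The edge is a *conflict* of $F$ if $\nabla F(ab)>0$. Finally, let
$$\mathrm{cut}(F)=\sum_{e\in E}w(e)|\nabla F(e)|.$$
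This seminorm satisfies $\mathrm{cut}(F)\le2\|F\|_1$.

### B. Smoothing bound based on Nash's argument

Let $Pf(v)$ be the average of $f$ over the neighbors of $v$, and let $Q=(I+P)/2$. Put $L=\lceil(\log_2n)/24\rceil$, which is at least 2, and put $r_m=2^m$. For $m\in[2,L]$, define
$$P_m=PQ^{\,r_m-4},\qquad \sigma_m=d^{-1/4}r_m^{-3}.$$
Note that $P_2=P$. The second estimate below follows the classical argument of Nash [24].

**Lemma 1 (Smoothing bound).** For $m\in[2,L]$, $f:V\to\mathbb R$ and $v\in V$,
$$\|f-P_mf\|_1=O(r_m\,\mathrm{cut}(f)),\qquad \|P_m\mathbf 1_v\|_2^2=O(\sigma_m^2).$$

(Proof) Let $\pi(u)=\deg(u)/d$, so that $c\le\pi(u)\le1$. The operators $P$ and $Q$ commute, and they are contractions on $\ell_1(\pi)$ and $\ell_2(\pi)$. Since $\sum_u\pi(u)|f(u)-Pf(u)|\le2\,\mathrm{cut}(f)$, telescoping gives the first estimate.

If $h\ge0$ is supported on at most $n/2$ nodes, then Minkowski's inequality and (1) give
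$$\|h\|_{1/\alpha}\le\int_0^\infty|\{h>x\}|^\alpha\,dx\le\frac1{cd}\sum_e|\nabla h(e)|. \tag{2}$$

Let $g_k=Q^k\mathbf 1_v$ and $u_k=\min_x\sum_u\pi(u)(g_k(u)-x)^2$. Note that $g_k\ge0$ and $\sum_u\pi(u)g_k(u)=\pi(v)\le1$. Subtract a median from $g_k$ to obtain $g$. Then $\|g\|_1\le\|g_k\|_1\le1/c$ and $u_k\le\|g\|_2^2$.

Put $\mathcal E=d^{-1}\sum_e(\nabla g(e))^2$. Apply (2) to the squares of the positive and negative parts of $g$. By the Cauchy–Schwarz inequality,
$$\|g\|_{2/\alpha}^2\le\frac1{cd}\sum_{ab\in E}|\nabla g(ab)|\,(|g(a)|+|g(b)|)=O(\sqrt{\mathcal E}\,\|g\|_2).$$
Hölder's inequality gives $\|g\|_2^{25/24}\le\|g\|_1^{1/24}\|g\|_{2/\alpha}$. Hence $\mathcal E=\Omega(u_k^{13/12})$.

The operator $Q$ is self-adjoint on $\ell_2(\pi)$, with eigenvalues between 0 and 1. Therefore
$$u_k-u_{k+1}=\langle g_k,(I-Q^2)g_k\rangle_\pi\ge\mathcal E/2=\Omega(u_k^{13/12}).$$
As long as $u_k$ stays positive, $u_k^{-1/12}$ thus grows by $\Omega(1)$ in each step. Since $u_0\le1$, we obtain
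$$\|g_k\|_2^2=O(u_k+1/n)=O((k+1)^{-12}+1/n).$$

Take $k=r_m-4$ and use $r_m^{24}=O(n)$. This gives $\|P_m\mathbf 1_v\|_2^2=O(r_m^{-12})$. We also have $\|P_m\mathbf 1_v\|_2^2=O(\|P\mathbf 1_v\|_2^2)=O(1/d)$. The geometric mean of these two bounds is $O(\sigma_m^2)$. □

### C. Programs

An *instruction* is located at a node and has a level in $[1,L]$. There are three kinds:

- a *mark*, of level 1;
- a *sample*, of a level $m\ge2$, with a value $+1$ or $-1$;
- a *correction*, of a level $m\ge2$, with an integer value of magnitude at most $1/\sigma_m+2$.

At each node there are at most $d^{r_m}$ possible instructions of level $m$.

**Definition 4 (Program).** A *program* $S$ is a set of instructions. It determines integer-valued functions $F_m=F_m^S$ as follows. Start from $F_{L+1}=0$. For $m=L,\dots,2$, let
$$F_m=\mathrm{round}\big(P_m(F_{m+1}+\mu_m/\sigma_m)\big)+\nu_m, \tag{3}$$
where $\mu_m(v)$ and $\nu_m(v)$ are the sums of the values of the level-$m$ samples and corrections at $v$, respectively.

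Call a node *covered* if a conflict of $F_2$ joins it to a marked node. Call it *heavy* if at least $\sqrt d$ conflicts of $F_2$ join it to uncovered nodes. To obtain $F_1$ from $F_2$, subtract 1 at every node of $A$ that is covered or heavy, and add 1 at every such node of $B$.

If $S$ has $n_m$ instructions of level $m$, its *weight* is
$$W(S)=\sum_{m=1}^L\Big(d^{1/4}r_mn_m+r_m^{-2}\,\mathrm{cut}(F_m)\Big). \tag{4}$$

These rules are local. The increment $F_m(v)-F_{m+1}(v)$ depends only on the level-$m$ instructions and the differences of $F_{m+1}$ in the ball of radius $r_m$ around $v$. It vanishes if that ball contains no such instruction and $F_{m+1}$ is constant on it.

For $m\in[0,L]$, let $D_m(S)$ be the set of nodes that carry a level-$m$ instruction of $S$ or are ends of an edge with $\nabla F_{m+1}\ne0$. For $m\ge1$, locality shows that every edge with $\nabla F_m\ne0$ has an end within distance $r_m$ of $D_m(S)$. Iterating this fact and using $\sum_{j=1}^{\ell}(r_j+1)\le3r_\ell$, we obtain the following property.

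**(P)** Each node of $D_m(S)$ is within distance $3r_\ell$ of a level-$\ell$ instruction of $S$, for some $\ell\ge m$.

Two disjoint programs $S,S'$ *interact at level* $m\ge1$ if $D_m(S)$ and $D_m(S')$ are within distance $2r_m+1$. A non-empty program is *irreducible* if, whenever it is split into two non-empty parts, these parts interact at some level.

**Lemma 2 (Additivity).** Let $m\in[1,L+1]$. Suppose that disjoint programs $S,S'$ do not interact at any level $\ge m$. Then $F_m^{S\cup S'}=F_m^S+F_m^{S'}$, and $\nabla F_m^S$ and $\nabla F_m^{S'}$ have disjoint supports.

(Proof) We use downward induction, the case $m=L+1$ being trivial. A ball of radius $r_m$ misses one of $D_m(S)$ and $D_m(S')$, say the latter. On this ball, $F_{m+1}^{S'}$ is constant and $S'$ has no level-$m$ instruction. At its center, the increment for $S'$ is therefore zero, and the increment for $S\cup S'$ equals that for $S$. This proves the identity. An edge in both supports would put $D_m(S)$ and $D_m(S')$ within distance $2r_m+1$. □

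In particular, $W$ is additive on programs that interact at no level.

### D. Counting irreducible programs

Put $\rho=12d^{-1/4}\ln d$. The following bound does not depend on $n$.

**Lemma 3 (Counting bound).** For every node $v$,
$$\sum_{\substack{S\text{ irreducible}\\ v\in D_0(S)}}e^{-2\rho W(S)}\le d^{-10}.$$

(Proof) For a program $S$, define a set of instructions $\bar S\supseteq S$. For each $\ell$, it contains all level-$\ell$ instructions located within distance $6r_\ell$ of $D_1(S)\cup\dots\cup D_\ell(S)$. By (4),
$$\sum_{m=1}^\ell|D_m(S)|\le\sum_{m=1}^\ell\big(n_m+2d\,\mathrm{cut}(F_{m+1})\big)\le8dr_\ell^2W(S)\le d^{2r_\ell}W(S).$$
A ball of radius $r$ has at most $d^{r+1}$ nodes. Thus $\bar S$ has at most $d^{10r_\ell}W(S)$ instructions of level $\ell$.

Form a random program $R$ by including each level-$\ell$ instruction independently with probability $d^{-11r_\ell}$. Let $\mathcal A_S$ be the event $R\cap\bar S=S$. Then
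$$\Pr[\mathcal A_S]\ge\exp\Big(-11\ln d\sum_\ell r_\ell n_\ell-2W(S)\sum_\ell d^{-r_\ell}\Big)\ge e^{-\rho W(S)}.$$

We claim that $\mathcal A_S$ and $\mathcal A_{S'}$ are disjoint whenever $S\ne S'$ are irreducible and $S_0=S\cap S'$ is non-empty. By irreducibility, $S_0$ interacts with $S\setminus S_0$ or with $S'\setminus S_0$. Let $m$ be the highest level at which either interaction occurs. By symmetry, assume that $S_0$ interacts with $S\setminus S_0$ at level $m$.

Lemma 2, applied to $S_0$ and $S'\setminus S_0$ at level $m+1$, gives $D_m(S_0)\subseteq D_m(S')$. By (P), some instruction of $S\setminus S_0$, of a level $\ell\ge m$, lies within distance $2r_m+1+3r_\ell\le6r_\ell$ of $D_m(S')$. It belongs to $S$ and to $\bar{S'}\setminus S'$. Hence $\mathcal A_S$ requires it to be in $R$, while $\mathcal A_{S'}$ forbids this. The claim follows.

Consequently, the sum of $e^{-\rho W(S)}$ over the irreducible programs containing any given instruction is at most 1. If that instruction has level $\ell$, each of these programs also satisfies $e^{-\rho W(S)}\le d^{-12r_\ell}$.

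By (P), a program with $v\in D_0(S)$ contains a level-$\ell$ instruction within distance $3r_\ell$ of $v$, for some $\ell$. There are at most $d^{5r_\ell}$ such instructions. The sum in the lemma is therefore at most $\sum_{\ell\ge1}d^{-7r_\ell}\le d^{-10}$. □

### E. Programs for obstructions to matchings

**Lemma 4 (Separation).** There is a constant $C_1=C_1(c)$ with the following property. Let $X\subseteq A$ and $Y\subseteq B$ have no edge between them. Then there are a function $F:V\to\{0,1\}$ and a program $S$ such that:

1. $F=1$ on $X$ and $F=0$ on $Y$;
2. every node is incident with fewer than $\sqrt d$ conflicts of $F$;
3. $F-F_1^S$ is constant, and $W(S)\le C_1\,\mathrm{cut}(F)$.

(Proof) Call $f:V\to\{0,1\}$ *admissible* if $Pf>3/4$ on $X$ and $Pf<1/4$ on $Y$. The indicator of $B$ is admissible. Choose an admissible $f$ that minimizes $t=\mathrm{cut}(f)$.

Let $f_{L+1}$ be the constant function equal to a most frequent value of $f$. Let $U$ be the set where $f\ne f_{L+1}$. By (1), $t\ge c|U|^\alpha\ge c|U|/r_L$, so $\|f-f_{L+1}\|_1=O(r_Lt)$. We run the rules of Definition 4 from $f_{L+1}$ instead of 0, and call the resulting functions $f_m$. This only adds a constant to every $F_m$.

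*Levels $L,\dots,2$.* We will choose the instructions so that $f_m$ takes values in $\{0,1\}$ and
$$|f_m-P_mf|\le3/4\quad\text{at every node}. \tag{5}$$
Wherever $f_m\ne f$, this forces $|f-P_mf|\ge1/4$. Lemma 1 then gives
$$\|f-f_m\|_1=O(r_mt),\qquad\mathrm{cut}(f_m)=O(r_mt). \tag{6}$$
These bounds use only (5), so their constants do not accumulate from level to level.

Given $f_{m+1}$, put $h=f-f_{m+1}$. At each node with $h(v)\ne0$, independently place a sample of value $h(v)$ with probability $\sigma_m$. The expected number of samples is $\sigma_m\|h\|_1$. The function $g=P_m(f_{m+1}+\mu_m/\sigma_m)$ has mean $P_mf$. By independence and Lemma 1,
$$\mathbb E\|g-P_mf\|_2^2\le\sigma_m^{-1}\sum_v|h(v)|\,\|P_m\mathbf 1_v\|_2^2=O(\sigma_m\|h\|_1).$$
Call a node *exceptional* if $|g-P_mf|>1/4$ there. Some outcome has $O(\sigma_m\|h\|_1)=O(\sigma_mr_mt)$ samples and exceptional nodes in total. Fix such an outcome.

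At a non-exceptional node, $\mathrm{round}(g)$ lies in $\{0,1\}$ and satisfies (5). At each exceptional node, place the correction $\mathrm{round}(P_mf)-\mathrm{round}(g)$, whose magnitude is at most $1/\sigma_m+2$. This establishes (5) with $n_m=O(\sigma_mr_mt)$.

By (6), level $m$ contributes $O(t/r_m)$ to the weight. These levels together contribute $O(t)$.

*Level 1.* Since $P_2=P$, admissibility and (5) give $f_2=1$ on $X$ and $f_2=0$ on $Y$. Start with no marks. As long as some node of $X\cup Y$ is heavy, mark it. Each mark covers at least $\sqrt d$ new nodes, so the process ends. No node of $X\cup Y$ is ever covered, because $X\cup Y$ is independent. Hence $F=f_1$ satisfies item 1.

Every changed node is an end of a conflict of $f_2$. Thus values change only from 1 to 0 in $A$, and from 0 to 1 in $B$. A conflict of $F$ is therefore a conflict of $f_2$ whose ends are neither covered nor heavy. This proves item 2.

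Since $\sqrt d<cd/4$, items 1 and 2 show that $F$ is admissible. The choice of $f$ now gives
$$t\le\mathrm{cut}(F).$$
At least $n_1\sqrt d$ nodes change between $f_2$ and $F$. Changing a node $v$ lowers the signed sum $\sum_ew(e)\nabla f_2(e)$ by $w(v)\ge c$. Consequently,
$$c\sqrt d\,n_1\le\mathrm{cut}(f_2)+\mathrm{cut}(F)=O(\mathrm{cut}(F)).$$
Level 1 thus also contributes $O(\mathrm{cut}(F))$ to the weight, which proves item 3. □

## V. Construction of perfect colorings

### A. Random color classes

We need classes of exactly equal size that depend only locally on the random choices. We obtain them by systematic sampling with a slowly varying random offset.

Choose $p$ with
$$\frac{1-3c}M\le p\le\frac{1-2c}M$$
such that $N=p\sum_ew(e)$ is an integer. This is possible because $\sum_ew(e)\ge c^2d\ge M/c$. Note that $p\ge1/(2M)$.

Joining the nodes of $A$ that are at distance 2 in $T$ gives a connected graph. By (R4), $A$ has a cyclic order in which consecutive nodes are at distance at most 6 in $T$. Write it as a sequence $(a_k)_{k\in\mathbb Z}$ of period $|A|$.

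Put $q=\lceil2/(cp)\rceil=O(M)$, and divide the cycle into arcs of between $q$ and $2q$ positions. For each arc $J$, choose $\tau_J$ independently and uniformly from the real interval $(-1/2,1/2)$. Using distance along the cycle, define
$$h_J(k)=\max\{0,\,1-\mathrm{dist}(k,J)/q\},\qquad\theta_k=\sum_J\tau_Jh_J(k).$$
Only the arc containing $k$ and its two neighboring arcs contribute to $\theta_k$. Hence $|\theta_k|\le3/2$ and $|\theta_k-\theta_{k-1}|\le2/q\le cp$.

Define $x_0=0$, $x_k-x_{k-1}=p\,w(a_k)$ and $y_k=x_k+\theta_k$. Then
$$0\le y_k-y_{k-1}\le(1+2c)p<1/M,\qquad y_{k+|A|}=y_k+N.$$
For $i\in[1,M]$, let $A_i$ consist of the nodes $a_k$ for which $(y_{k-1},y_k]$ meets $\mathbb Z+i/M$. The sets $A_1,\dots,A_M$ are disjoint, and each has exactly $N$ nodes.

Fix $i$, and consider the periodic sequence
$$\xi_k=\lfloor y_k-i/M\rfloor-(x_k-i/M-1/2).$$
We have $|\xi_k|\le2$. Given all variables except that of the arc containing $k$, the number $y_k$ is uniform on an interval of length 1. Its fractional part is therefore uniform, and $\mathbb E\xi_k=0$. Moreover,
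$$\mathbf 1_{A_i}(a_k)=p\,w(a_k)+\xi_k-\xi_{k-1}.$$
It follows that $\Pr[a\in A_i]=p\,w(a)$, and that every function $F$ satisfies
$$\sum_{a\in A_i}F(a)=p\sum_{a\in A}w(a)F(a)+\sum_{k=1}^{|A|}\xi_k\big(F(a_k)-F(a_{k+1})\big). \tag{7}$$

Construct $B_1,\dots,B_M\subseteq B$ in the same way, with independent variables.

### B. Uniform bound based on Lovász local lemma

For $i,j\in[1,M]$, define
$$\Lambda_{ij}(F)=\sum_{a\in A_i}F(a)-\sum_{b\in B_j}F(b)-\sum_{\substack{ab\text{ conflict of }F\\a\in A_i,\ b\in B_j}}\frac{2w(ab)}{p\,w(a)w(b)}. \tag{8}$$
Since $|A_i|=|B_j|$, adding a constant to $F$ does not change $\Lambda_{ij}(F)$. The functional is also additive on functions whose gradients have disjoint supports. If $\nabla F$ takes values in $\{0,\pm1\}$, then
$$\mathbb E\Lambda_{ij}(F)=p\sum_ew(e)\nabla F(e)-2p\sum_{e:\nabla F(e)>0}w(e)=-p\,\mathrm{cut}(F). \tag{9}$$

Call a program $S$ *simple* if $|\nabla F_1^S|\le1$ on every edge.

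**Lemma 5 (LLL bound).** The classes can be chosen so that, for all $i,j$ and all simple programs $S$,
$$\Lambda_{ij}(F_1^S)\le-p\,\mathrm{cut}(F_1^S)+pW(S)/C_1. \tag{10}$$

(Proof) Suppose that a simple program splits into two non-interacting parts. By Lemma 2, both parts are simple and both sides of (10) are additive. The empty program satisfies (10). By induction on $|S|$, it suffices to treat irreducible simple programs.

For such a program, write $F=F_1^S$ and $W=W(S)$. Let $\mathcal B_S$ be the event that (10) fails for some $i,j$.

*Probability of a bad event.* For an arc $J$ on $A$, let $V_J$ be the set of nodes within distance 6 in $T$ of some $a_k$ with $h_J(k)>0$. Define $V_J$ likewise for arcs on $B$. Since $T$ has bounded degree, $|V_J|=O(M)$, and every node lies in $O(1)$ of these sets. Put
$$\beta_J=\sum_{e\text{ meeting }V_J}w(e)|\nabla F(e)|.$$
Then $\beta_J=O(M)$ and $\sum_J\beta_J=O(\mathrm{cut}(F))=O(W)$.

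Consider an arc $J$ on $A$; arcs on $B$ are treated identically. Changing $\tau_J$ affects $\xi_k$ only when $h_J(k)>0$. For such $k$, the path in $T$ from $a_k$ to $a_{k+1}$ lies in $V_J$. Every tree edge lies on $O(1)$ of these paths and has weight at least $\lambda=\Omega(1/M)$. The sum (7) therefore changes by $O(M\beta_J)$.

Class membership changes only inside $V_J$, so the last sum in (8) also changes by $O(M\beta_J)$. The squares of these bounds sum to $O(M^3W)$. By (9) and (R6),
$$\Pr[\mathcal B_S]\le M^2\exp(-\Omega(W/M^5))\le e^{-3\rho W}.$$
For the last inequality, $W\ge d^{1/4}$ gives $M^2\le e^{\rho W}$. Also, $\rho M^5\le12C_0^{-5/21}d^{-1/84}\ln d$ is as small as we wish when $C_0$ is large.

*Dependencies.* The event $\mathcal B_S$ depends only on variables with $\beta_J>0$, and for these variables $V_J$ meets $D_0(S)$. Since $|D_0(S)|=O(dW)$, the union of these sets $V_J$ has $O(MdW)$ nodes. If $\mathcal B_{S'}$ shares a variable with $\mathcal B_S$, then $D_0(S')$ meets this union.

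Set $z_S=e^{-2\rho W(S)}\le1/2$. By Lemma 3, the sum of $z_{S'}$ over these neighboring events is $O(Md^{-9}W)\le\rho W/2$. Hence
$$z_S\prod(1-z_{S'})\ge e^{-3\rho W}\ge\Pr[\mathcal B_S].$$
There are finitely many programs, so (R5) completes the proof. □

### C. Perfect matchings between the classes

**Lemma 6 (Lifts in expanders).** An expander with $d\ge C_0M^{21}$ contains a lift of $K_M$ with at least $(1-3c)\,2|E|/d$ nodes.

(Proof) Take the classes given by Lemma 5. Suppose that there is no perfect matching between $A_i$ and $B_j$. By Hall's theorem, there are $X\subseteq A_i$ and $Y\subseteq B_j$ with no edge between them and with $|X|+|Y|>N$.

Take $F$ and $S$ from Lemma 4. The program $S$ is simple, so item 3 and (10) give
$$\Lambda_{ij}(F)\le0. \tag{11}$$

Let $A'=\{a\in A_i:F(a)=1\}\supseteq X$ and $B'=\{b\in B_j:F(b)=0\}\supseteq Y$. The difference of the first two sums in (8) is $|A'|+|B'|-N$.

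The last sum in (8) runs over the edges between $A'$ and $B'$. Each of these edges has an end in $(A'\setminus X)\cup(B'\setminus Y)$. By item 2, the terms incident with any one node sum to at most
$$\frac{2}{pc^2}\big(d^{-1/2}+\lambda\Delta_0\big)\le\frac{4M}{c^2}\Big(d^{-1/2}+\frac{c^2}{8M}\Big)\le1.$$
The last sum is thus at most $|A'|+|B'|-|X|-|Y|$. This gives $\Lambda_{ij}(F)\ge|X|+|Y|-N>0$, contradicting (11).

Now give color $i$ to $A_i\cup B_i$, and keep one perfect matching between $A_i$ and $B_j$ for every ordered pair $i\ne j$. The resulting subgraph is perfectly colored. It has $2MN\ge(1-3c)\,2|E|/d$ nodes. □

### D. Proof of Theorem 1

Let $G$ be as in the theorem, and put $c=\varepsilon/41$. We first pass to a bipartite subgraph and then split it into expanders.

Assign the nodes independently and uniformly to two sides. The number of crossing edges at $v$ differs from $\deg(v)/2$ by more than $cd/2$ with probability at most $2e^{-c^2d/2}$. Each such event shares a variable with at most $d^2$ others. For large $d$, LLL gives an assignment avoiding all of them. The set $E'$ of crossing edges then has maximum degree at most $d'=(1+c)d/2$, and
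$$\frac{2|E'|}{d'}\ge\frac{2|E|/d-cn}{1+c}\ge\frac{2|E|}d-2cn.$$

We claim that a bipartite graph with $k$ nodes and maximum degree at most $d'$ can be split into isolated nodes and expanders, with parameter $d'$, by deleting at most $18cd'(k-k^\alpha)$ edges.

This is clear if $k=1$ or if the graph is an expander. Otherwise, some set of $u\le k/2$ nodes has fewer than $cd'u^\alpha$ edges leaving it. Delete these edges and apply induction to both sides. The required bound follows because concavity gives
$$u^\alpha+(k-u)^\alpha-k^\alpha\ge(2-2^\alpha)u^\alpha\ge u^\alpha/18.$$

Applying the claim to $(V,E')$ leaves an edge set $E''$ with
$$n\ge\frac{2|E''|}{d'}\ge\frac{2|E|}d-38cn.$$
If $C_\varepsilon$ is large enough, then $d'\ge C_0M^{21}$, and Lemma 6 applies to every resulting expander. A disjoint union of lifts of $K_M$ is again a lift of $K_M$. Its number of nodes is at least
$$(1-3c)\frac{2|E''|}{d'}\ge\frac{2|E|}d-41cn=\frac{2|E|}d-\varepsilon n .$$
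This proves Theorem 1. □

### E. Proof of Theorem 2

Put $r=\max\{3,\lceil C_{1/2}M^{21}\rceil\}$. By (R1), a graph with at least $CM^{42}n\ln\ln n$ edges has an $r$-regular subgraph, provided that the absolute constant $C$ is large enough. Theorem 1 with $\varepsilon=1/2$ finds a lift of $K_M$ inside it.

Conversely, if $M\ge4$, any four color classes of a lift of $K_M$ span a 3-regular subgraph of the lift. The graphs in (R2) therefore contain no lift of $K_M$, although they have $\Omega(n\ln\ln n)$ edges. □
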